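# Pointwise consistency of nonparametric regression from equally spaced samples of curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of a scalar response, with bounded conditional second moment, on a random curve in $H^1([0,1])$. At sample size $n$ the curves are recorded only at the points $j/p_n$, where $p_n\to\infty$. Mean square consistency for all such models is always attainable. We prove that consistency at almost every curve, for all such models, is attainable if and only if the numbers $p_n$ satisfy a condition on their greatest common divisors. The condition holds for $p_n=2^n$, fails for $p_n=2^n-1$, and is not implied by any growth rate. The lower bound applies to every estimator. It persists for smooth curves under the Besicovitch condition and uniform convergence of the discretized distances. It disappears if a tail bound for the Sobolev norm is known in advance.

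## 1. Introduction

The theory of functional regression is usually developed for whole trajectories, although an instrument records each curve at finitely many times. The usual justification is that a sufficiently fine grid loses nothing in the limit.

For whole trajectories, much is known. In finite dimension, kernel and nearest neighbor estimates converge at almost every point, whatever the distribution of the covariate [5]. In metric spaces they need a differentiation property, the Besicovitch condition [4, 6]; see [13] for its correct form for nearest neighbors, and [8] for unbounded responses. Other estimators are consistent in integrated risk on every separable metric space [9, 10].

For partially observed curves, [2] proves the consistency of classifiers built on finitely many basis coefficients. Minimax theory determines how fast the grid must grow for estimating a mean [3] or a linear model [16]. The work closest to ours is that of Forzani, Fraiman and Llop [7]. They study the transfer of mean square consistency from full to sampled curves, assuming the Besicovitch condition and that the discretized distance approaches the true one. In [3, 7, 16], the conditions on the number of sampling points concern only its magnitude.

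Mean square consistency averages over the curve at which the prediction is made. It leaves open the following question.

- Can the conclusion of [7] be strengthened to consistency at almost every curve, by a data-driven bandwidth or by any other estimator?

We give a complete answer for equally spaced grids, and it depends on the arithmetic of the grid sizes. When condition (G) below fails, no estimator is pointwise consistent for all the models allowed by the distributional assumptions of [7, Theorem 1]. When it holds, an explicit estimator is strongly pointwise consistent for all $H^1$ curves and all responses with bounded conditional second moment. To our knowledge, neither the obstruction nor the condition has appeared before.

Three earlier ideas should be credited. Jessen [11] and Rudin [14] found that almost everywhere convergence of Riemann sums depends on divisibility. Their theorems concern one fixed sequence of operators, whereas ours concerns all estimators. Defeating an estimator through its own consistency on simple models follows the pattern of Bailey [1] and Ryabko [15] in forecasting. Random shifts that keep points away from cell boundaries are familiar from harmonic analysis [12].

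Section 2 treats full curves, and Section 3 states the main results. Section 4 examines concrete sequences of grids. Appendices A and B contain the proofs.

## 2. Pointwise consistency for fully observed curves

Let $\mathcal H=H^1([0,1])$, with norm
$$\|x\|^2=x(0)^2+\int_0^1(Dx)^2,$$
and let $d$ be the $L^2$ distance. A *model* is the law of a pair $(X,Y)\in\mathcal H\times\mathbb R$ with $\mathbb E(Y^2\mid X)\le\kappa$ almost surely, for a constant $\kappa$ that may depend on the model. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

An estimator $\hat\eta_n$ is *pointwise consistent* for a model if $\hat\eta_n(x)\to\eta(x)$ in probability for $\mu$-almost every $x$. It is *strongly pointwise consistent* if this convergence is almost sure. It is *mean square consistent* if $\mathbb E(\hat\eta_n(X)-\eta(X))^2\to0$.

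Enumerate the rationals of $[0,1]$ as $s_1,s_2,\dots$. For a shift $\omega\in[0,1]$, the *cell of level $\ell$* containing $x$ is
$$C_\ell(x)=\{z\in\mathcal H:\ \lfloor2^\ell(z(s_i)-\omega)\rfloor=\lfloor2^\ell(x(s_i)-\omega)\rfloor\text{ for all }i\le\ell\}.$$
The cells form nested countable partitions that generate the Borel $\sigma$-field. By Lévy's martingale theorem, for every bounded measurable $f$,
$$\frac1{\mu(C_\ell(x))}\int_{C_\ell(x)}f\,d\mu\to f(x)\quad\text{for $\mu$-almost every }x.\tag{1}$$
We use integer levels $\ell_n$ satisfying the following condition.

**L1)** $\ell_n\to\infty$, and $4^{\ell_n^2}\le n^{1/4}$ for large $n$.

The next proposition is a standard consequence of (1) and serves as a benchmark. Empty averages are set to zero.

**Proposition 1.** *Under L1, for any $\omega$, the average of the $Y_i$ with $i\le n$ and $X_i\in C_{\ell_n}(x)$ is strongly pointwise consistent for every model.*

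## 3. Pointwise consistency for discretely sampled curves

Let $G_p=\{0,1/p,\dots,1\}$, so that $G_p\cap G_q=G_{\gcd(p,q)}$. Fix positive integers $p_n\to\infty$ and put $S=\{p_n:n\ge1\}$.

From now on, an *estimator* $\hat\eta_n(x)$ is a measurable function of $Y_1,\dots,Y_n$ and of the restrictions of $x,X_1,\dots,X_n$ to $G_{p_n}$. Its definition may depend on the sequence $(p_n)$, but not on the model.

The condition on the grids is the following.

**(G)** There exist an integer $M\ge2$ and a function $g:\mathbb N\to[1,\infty)$, with $g(p)\to\infty$, such that any $M$ distinct elements of $S$ include two, $p<q$, with
$$\gcd(p,q)\ge g(p).$$

For the lower bound we restrict the class of models. Let
$$d_p(x,z)^2=\frac1p\sum_{j=0}^{p-1}\big(x(j/p)-z(j/p)\big)^2,$$
and let $\mathcal B(x,r)$ be the closed ball for $d$. A model is *regular* if it satisfies:

**R1)** $\operatorname{var}(Y\mid X)$ is constant.

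**R2)** For $\mu$-almost every $x$,
$$\lim_{r\to0}\frac1{\mu(\mathcal B(x,r))}\int_{\mathcal B(x,r)}|\eta-\eta(x)|\,d\mu=0.$$

**R3)** There are constants $c_p\to0$ with $|d(X,X_1)-d_p(X,X_1)|<c_p$ almost surely.

**Remark 1.** These conditions imply the distributional assumptions of [7, Theorem 1] for discretization. There, R2 is required only in probability, and the inequality in R3 may fail with small probability.

**Theorem 1.** *The following are equivalent.*

*(a) Condition (G) holds.*

*(b) Some estimator is strongly pointwise consistent for every model.*

*(c) Some estimator is pointwise consistent for every regular model with $C^\infty$ trajectories and $Y\in\{0,1\}$.*

Both directions have more precise forms. Call a model *simple* if $X$ takes finitely many values, all of them polynomials, $Y\in\{0,1\}$, and $\eta(X)\in\{\theta,1-\theta\}$ for some constant $\theta$. Simple models are regular.

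**Theorem 2.** *Suppose that (G) fails, and let $\hat\eta_n$ be pointwise consistent for every simple model. Then there is a model with $C^\infty$ trajectories and $Y=\eta(X)\in\{0,1\}$ such that, for $\mu$-almost every $x$ and every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat\eta_n(x)-\eta(x)|>1-\varepsilon\big)=1.\tag{2}$$
*The model can be chosen to have either one of the following properties:*

*(a) it is regular;*

*(b) $\eta(x)=\sin^2\big(\frac\pi2\int_0^1x(t)\,dt\big)$.*

The mechanism is aliasing. If $m$ grids share few points, one curve can imitate a different curve on each of them. This curve can have small probability and still outweigh each of the $m$ curves it imitates. At each of the corresponding sample sizes the estimator is misled on a small set, but together these sets cover nearly everything.

We now define the estimator for the positive direction. Let $I_px$ be the piecewise linear interpolant of $x$ on $G_p$. Define the *margin* of $x$ in its cell by
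$$b_\ell(x)=\min_{i\le\ell}\operatorname{dist}\big(x(s_i),\,\omega+2^{-\ell}\mathbb Z\big).$$
With $p=p_n$ and $\ell=\ell_n$, put
$$N_n(x)=\{z:\ I_pz\in C_\ell(I_px),\quad b_\ell(I_pz)\ge4^{-\ell},\quad\|I_pz\|\le\|I_px\|+1\}.$$
Thus we discard curves that appear close to a cell boundary or much rougher than $x$. Let $\hat\eta_n^\omega(x)$ be the average of the $Y_i$ with $i\le n$ and $X_i\in N_n(x)$. Our estimator $\tilde\eta_n(x)$ is the smallest median of $\hat\eta_n^\omega(x)$ when $\omega$ is uniform on $[0,1]$. It uses only the recorded values.

**L2)** $25^{\ell_n}\le p_n$ for large $n$.

**Theorem 3.** *Assume L1 and L2.*

*(a) The estimator $\tilde\eta_n$ is mean square consistent for every model.*

*(b) If (G) holds and $25^{\ell_n}\le g(p_n)$ for large $n$, then $\tilde\eta_n$ is strongly pointwise consistent for every model.*

*(c) Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\Psi(4^{-\ell_n}\sqrt{p_n})\ge8^{\ell_n^2}$ for large $n$. Then, whether or not (G) holds, $\tilde\eta_n$ is strongly pointwise consistent for every model with $\mathbb E\Psi(\|X\|)<\infty$.*

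All the requirements on $\ell_n$ are met if it grows slowly enough.

**Remark 2.** Part (c) marks the limit of the lower bound. Every model has $\mathbb E\Psi(\|X\|)<\infty$ for some $\Psi$, and the obstruction comes from not knowing which. In particular, the impossibility does not extend to the subclass $\mathbb E\|X\|^2<\infty$ mentioned in [7, Section 4.2]. Nor does Theorem 2 concern bandwidths chosen with knowledge of the true distribution.

## 4. Particular cases

### 4.1. Common choices of grid

Condition (G) fails if $S$ has an infinite subset with bounded pairwise greatest common divisors. This covers $p_n=n^r$, for any positive integer $r$, and $p_n=2^n-1$. It also fails whenever $S$ has positive upper density.

It holds if all prime factors of elements of $S$ lie in a fixed finite set. Thus, counting both endpoints, $2^n+1$ equally spaced points permit universal pointwise consistency, and $2^n$ points do not.

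### 4.2. Grids with prescribed growth

Let $p_n\to\infty$ and $t_n\to\infty$ be any sequences of positive integers. There are integers $p_n',p_n''\in[p_n,p_n+t_n]$ such that (G) holds for $(p_n')$ and fails for $(p_n'')$. Hence no growth rate is necessary, and none is sufficient.

### 4.3. A majority threshold

Fix $1\le r\le s$ and an infinite sequence of disjoint blocks of $s$ primes each. Let $S$ consist of all products obtained by choosing, for some $k\ge1$, exactly $r$ primes from each of the first $k$ blocks. Then (G) holds if and only if $2r>s$.

For $(r,s)=(2,3)$, one cannot select divisors $e_n\mid p_n$ with $e_n\to\infty$ from finitely many divisibility chains. So Theorem 3(b) does not reduce to discarding points and working with nested grids.

### 4.4. Smoothing and basis representation

Smoothed curves, basis coefficients and empirical principal components computed from the recorded values are functions of those values. Theorem 2 therefore covers estimators built on them, with any data-driven tuning.

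## Appendix A. Proofs of auxiliary results

By the Cauchy–Schwarz inequality, $\|x\|_\infty\le2\|x\|$, and
$$\|u\|_\infty\le p^{-1/2}\|u\|\quad\text{if $u$ vanishes on }G_p.\tag{3}$$
The map $I_p$ keeps $x(0)$ and replaces $Dx$ by its averages over the grid intervals. It is an orthogonal projection in $\mathcal H$ and converges strongly to the identity. Hence
$$\|I_px\|\le\|x\|,\qquad\|I_px\|\to\|x\|,\qquad\|x-I_px\|_\infty\le p^{-1/2}\|x\|.\tag{4}$$
The margin is 1-Lipschitz for the supremum norm, and
$$\|x-z\|_\infty<b_\ell(x)\quad\Longrightarrow\quad C_\ell(z)=C_\ell(x).\tag{5}$$
For integers $R\ge1$, define the increasing sets
$$A_R=\{x:\ \|x\|\le R,\ \ b_\ell(x)\ge2\cdot4^{-\ell}\text{ for all }\ell\ge R\}.$$

**Lemma 1.** *(a) For every $\omega$ and $\mu$-almost every $x$, we have $\mu(C_\ell(x))\ge4^{-\ell^2}$ for large $\ell$.*

*(b) For almost every $\omega$, $\mu(\bigcup_RA_R)=1$.*

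*Proof.* The ball $\{\|x\|\le R\}$ meets at most $(4R2^\ell+2)^\ell$ cells of level $\ell$. Those of mass below $4^{-\ell^2}$ have total mass at most $(4R2^\ell+2)^\ell4^{-\ell^2}$, which is summable in $\ell$. Borel–Cantelli gives (a).

For fixed $x$, the set of $\omega$ with $b_\ell(x)<2\cdot4^{-\ell}$ has measure at most $4\ell2^{-\ell}$. Borel–Cantelli and Fubini give (b). ∎

**Lemma 2.** *Assume L1 and fix $\omega$. The following holds for $\mu$-almost every $x$. If $N_n$ are nonrandom measurable sets and*
$$\frac{\mu(N_n\triangle C_{\ell_n}(x))}{\mu(C_{\ell_n}(x))}\to0$$
*along a sequence of indices, then along that sequence the average of the $Y_i$ with $i\le n$ and $X_i\in N_n$ tends to $\eta(x)$, almost surely and in mean square.*

*Proof.* By Lemma 1(a) and L1, eventually $\mu(N_n)\ge n^{-1/4}/2$. Write $\bar\eta(A)$ for the $\mu$-average of $\eta$ over $A$. Since $|\eta|\le\sqrt\kappa$, sets $N,C$ of positive mass satisfy
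$$|\bar\eta(N)-\bar\eta(C)|\le2\sqrt\kappa\,\frac{\mu(N\triangle C)}{\mu(C)}.$$
Thus $\bar\eta(N_n)\to\eta(x)$, by (1).

Let $K_n$ be the number of sample curves in $N_n$. Conditioning on which curves lie in $N_n$, the mean squared difference between the sample average and $\bar\eta(N_n)$ is at most $\kappa\,\mathbb E[1/\max(K_n,1)]$. This tends to zero because $n\mu(N_n)\to\infty$.

For almost sure convergence, consider the variables
$$Y_i\,\mathbb I\{|Y_i|\le\sqrt n,\ X_i\in N_n\},\qquad i\le n.$$
They are bounded by $\sqrt n$ and have variance at most $\kappa\mu(N_n)$. Their mean is within $\kappa\mu(N_n)/\sqrt n$ of $\mu(N_n)\bar\eta(N_n)$. By Bernstein's inequality, their sum deviates from its expectation by more than $\varepsilon n\mu(N_n)$ with probability at most $2\exp(-c\sqrt n\,\mu(N_n))$, where $c=c(\varepsilon,\kappa)>0$. These bounds are summable.

Since $\mathbb EY^2<\infty$, almost surely $\max_{i\le n}|Y_i|\le\sqrt n$ for large $n$, so the truncation eventually has no effect. The same argument with $Y\equiv1$ gives $K_n/(n\mu(N_n))\to1$ almost surely. Taking the ratio completes the proof. ∎

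Condition (G) enters through the covering argument in the next lemma.

**Lemma 3.** *Assume L1 and L2. For almost every $\omega$,*
$$\frac{\mu(N_n(x)\triangle C_{\ell_n}(x))}{\mu(C_{\ell_n}(x))}\to0$$
*in $\mu$-probability. Under the assumptions of Theorem 3(b) or 3(c), the convergence holds $\mu$-almost everywhere.*

*Proof.* Fix $\omega$ as in Lemma 1(b). It suffices to treat $x\in A_R$ for a fixed $R$. We consider only $n$ so large that the assumed inequalities on $\ell_n$ hold, $\ell_n\ge R$, and
$$2(R+1)5^{-\ell_n}<4^{-\ell_n}.\tag{6}$$
Write $p=p_n$ and $\ell=\ell_n$. By L2 and (4)–(6),
$$C_\ell(I_pz)=C_\ell(z)\quad\text{and}\quad b_\ell(I_pz)\ge4^{-\ell}\qquad\text{for }z\in A_R.\tag{7}$$

*Curves wrongly excluded.* Choose a rational $r$ with $\|x\|\le r<\|x\|+1$, and let $D=A_R\cap\{\|z\|\le r\}$. By (4) and (7), $D\cap C_\ell(x)\subset N_n(x)$ for large $n$. There are only countably many such sets $D$, and $x\in D$. Applying (1) to their indicators gives
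$$\frac{\mu(C_\ell(x)\setminus N_n(x))}{\mu(C_\ell(x))}\to0\quad\text{for almost every }x\in A_R.$$

*Curves wrongly included.* For a cell $C$ of level $\ell_n$, let
$$T_n(C)=\{z\notin C:\ I_pz\in C,\quad b_\ell(I_pz)\ge4^{-\ell},\quad\|I_pz\|\le R+1\}.$$
For $x\in A_R$, (4) and (7) give $N_n(x)\setminus C_\ell(x)\subset T_n(C_\ell(x))$. It remains to control
$$\tau_n(x)=\frac{\mu(T_n(C_\ell(x)))}{\mu(C_\ell(x))}.$$

If $z\in T_n(C)$, then $\|z-I_pz\|_\infty\ge4^{-\ell}$ by (5). Hence, by (4) and L2,
$$\|z\|\ge r_n:=4^{-\ell_n}\sqrt{p_n},\qquad r_n\to\infty.\tag{8}$$
For fixed $n$ the sets $T_n(C)$ are disjoint. Therefore $\int\tau_n\,d\mu\le\mathbb P(\|X\|\ge r_n)\to0$, which proves convergence in probability.

In the case of Theorem 3(c), Lemma 1(a), (8) and Markov's inequality give $\tau_n(x)\le2^{-\ell_n^2}\,\mathbb E\Psi(\|X\|)$ for almost every $x$ and large $n$.

Now consider the case of Theorem 3(b). Fix $\lambda>0$ and a large $n_0$. Call a cell $C$ *heavy* if, for some $n\ge n_0$, it has level $\ell_n$ and $\mu(T_n(C))>\lambda\mu(C)$. For every curve that lies in a heavy cell, select the heavy cell of lowest level containing it. The distinct selected cells $Q_1,Q_2,\dots$ are disjoint and cover all heavy cells. For each $Q_i$, fix an index $n_i$ witnessing that it is heavy.

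We claim that no curve $z$ lies in $M$ of the sets $T_{n_i}(Q_i)$. Suppose one does. Then two of the corresponding indices, $i\ne j$, satisfy
$$\gcd(p_{n_i},p_{n_j})\ge25^{\ell_{n_i}}.$$
This follows from L2 if two of the grid sizes coincide, and from (G) otherwise. The interpolants $u=I_{p_{n_i}}z$ and $u'=I_{p_{n_j}}z$ agree on the common grid, and both have norm at most $R+1$. By (3) and (6),
$$\|u-u'\|_\infty\le2(R+1)5^{-\ell_{n_i}}<4^{-\ell_{n_i}}\le b_{\ell_{n_i}}(u).$$
So $u'\in Q_i$ by (5). But $u'\in Q_j$, a contradiction.

The claim and (8) yield
$$\mu\Big\{\sup_{n\ge n_0}\tau_n>\lambda\Big\}\le\sum_i\mu(Q_i)\le\frac1\lambda\sum_i\mu(T_{n_i}(Q_i))\le\frac M\lambda\,\mathbb P\Big(\|X\|\ge\inf_{n\ge n_0}r_n\Big).$$
The right side tends to zero as $n_0\to\infty$. Hence $\tau_n\to0$ almost everywhere. ∎

We turn to one step of the counterexample. For an integer $a\ge2$, put $m=a^2$. Let $(J,B)$ be a random pair whose probabilities are proportional to the following weights.

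| Value of $(J,B)$ | Weight |
|---|---|
| $(i,0)$, for each $1\le i\le m$ | $a$ |
| $(i,1)$, for each $1\le i\le m$ | $1$ |
| $(0,1)$ | $a^2-1$ |

We call the event $B=1$ a *flip*. Its probability is at most $2/a$.

**Lemma 4.** *Assume the hypotheses of Theorem 2. Let $W$ be a random polynomial with finitely many values, independent of $(J,B)$, and let $f$ map these values to $\{0,1\}$. Fix a finite set $F\subset[0,1]$, an integer $k\ge1$, and $0<\delta\le\rho$. There exist sample sizes $n_1,\dots,n_m\ge k$ and polynomials $v_0,\dots,v_m,\chi$ with the following properties.*

*(i) All these polynomials vanish on $F$ and have supremum norm at most $2\rho$. Moreover, $\int\chi=\rho$, $\int v_j=0$ for all $j$, and $\|v_j\|_{C^k}\le\delta$ for $j\ge1$.*

*(ii) Under the model $\big(W+v_J+B\chi,\ |f(W)-B|\big)$, for every value $w$ of $W$ and every $1\le j\le m$,*
$$\mathbb P\big(|\hat\eta_{n_j}(w+v_j)-f(w)|\ge1-2/a\big)\ge1-1/a.$$

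*Proof. Step 1: simple models on which the estimator is already accurate.* We construct integers $P_0<P_1<\cdots$ and polynomials $\psi_1,\psi_2,\dots$. Take $P_0>\max_{n\le k}p_n$.

Given $P_{h-1}$, choose a nonzero polynomial $\psi_h$ with zero integral that vanishes on $G_e$ for all $e\le P_{h-1}$. These are finitely many linear constraints, so its degree can be taken larger than the degrees of $\psi_1,\dots,\psi_{h-1}$ and of all values of $W$. Rescale it so that $m\|\psi_h\|_{C^k}\le\delta$.

Let $\mathcal M_h$ be the finite family of models $(W+u_J,\ |f(W)-B|)$ in which
$$u_i\in\{0,i\psi_1,\dots,i\psi_h\}\quad(1\le i\le m),\qquad u_0=u_j\ne0\ \text{ for some }j\ge1.$$
By the choice of degrees, the curve $W+u_J$ determines both $W$ and $u_J$. Also, the nonzero polynomials among $u_1,\dots,u_m$ are distinct. At a value $w+u_j$ we therefore have $J\in\{0,j\}$, and the conditional odds of a flip are $a^2:a$. At every other value they are $1:a$.

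Thus each model in $\mathcal M_h$ is simple, with $\theta=1/(a+1)$. Its regression function at $w+u_j$ is within $1/a$ of $1-f(w)$. By consistency on these finitely many models, there is $P_h>P_{h-1}$ such that
$$\mathbb P\big(|\hat\eta_n(w+u_j)-f(w)|\ge1-2/a\big)\ge1-1/a\tag{9}$$
for every model in $\mathcal M_h$, every $w$, and every $n$ with $p_n\ge P_h$. This completes the induction.

*Step 2: grids with small intersections.* For $h\ge1$, say that $p$ has *height* $h$ if $P_h\le p<P_{h+1}$, and then set $g(p)=P_{h-1}$. Set $g(p)=1$ for $p<P_1$. Clearly $g(p)\to\infty$.

Since (G) fails, $S$ contains $2m$ distinct numbers such that any two of them, $p<q$, satisfy $\gcd(p,q)<g(p)$. The smallest has $g>1$, so all are at least $P_1$. Keep $m$ of them, $q_1<\dots<q_m$, whose heights $h_1\le\dots\le h_m$ have the same parity. Choose $n_j$ with $p_{n_j}=q_j$; then $n_j\ge k$. Put $v_j=j\psi_{h_j}$.

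*Step 3: the imitating curve.* For $i<j$ we have $\gcd(q_i,q_j)<P_{h_i-1}\le P_{h_j-1}$. Hence both $v_i$ and $v_j$ vanish on $G_{q_i}\cap G_{q_j}$, and they also vanish on $F$ once the points of $F$ are included, as we now stipulate, among the finitely many zeros required of every $\psi_h$ in Step 1. The following prescriptions are therefore compatible:
$$v_0=v_j\text{ on }G_{q_j}\ (1\le j\le m),\qquad v_0=0\text{ on }F,\qquad\textstyle\int v_0=0;$$
$$\chi=0\text{ on }F\cup G_{q_1}\cup\dots\cup G_{q_m},\qquad\textstyle\int\chi=\rho.$$
All prescribed values lie in $[-\rho,\rho]$. Each list is met by a continuous function of supremum norm below $2\rho$ that is constant apart from narrow spikes. Approximate this function uniformly by a polynomial. Then remove the small errors in the constraints, using fixed polynomials dual to the linearly independent evaluation and integral functionals. This gives $v_0$ and $\chi$ satisfying (i).

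Fix $j\ge1$. For $i\ge1$, set $u_i=v_i$ if $h_i\le h_j$ and $u_i=0$ otherwise. Set $u_0=v_j$. This defines a model in $\mathcal M_{h_j}$.

If $h_i>h_j$, then $h_i\ge h_j+2$, so $q_j<P_{h_j+1}\le P_{h_i-1}$ and $v_i$ vanishes on $G_{q_j}$. Consequently,
$$W+v_J+B\chi=W+u_J\quad\text{on }G_{q_j}.$$
At sample size $n_j$ the two models produce the same observations. Since $q_j\ge P_{h_j}$, (9) gives (ii). ∎

### Proofs for Section 4.1

An infinite subset with bounded pairwise greatest common divisors contradicts (G), because $g\to\infty$. For $n^r$ and $2^n-1$, prime values of $n$ give pairwise coprime terms.

Suppose $S$ has upper density greater than $\delta>0$, and let $M$ and $g$ be given. Choose an integer $K>M^2/\delta^2$. Discard the finitely many $p$ with $\min(p,g(p))\le K$. For some $N$, at least $\delta N$ elements remain in $[1,N]$. At most $\sum_{e>K}(N/e)^2\le N^2/K$ pairs in $[1,N]^2$ have greatest common divisor above $K$. By a union bound, $M$ independent uniform draws from the remaining elements contain no such pair with positive probability. Such draws are distinct and violate (G).

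If only $r$ primes occur in $S$, assign to each $p\in S$ a prime power divisor of size at least $p^{1/r}$. Among $r+1$ elements, two are assigned powers of the same prime. Thus (G) holds with $M=r+1$ and $g(p)=p^{1/r}$.

### Proofs for Section 4.2

Obtain $p_n'$ by rounding $p_n$ up to a multiple of the largest power of two not exceeding $t_n$. The largest power of two dividing $p_n'$ tends to infinity. Condition (G) holds with $M=2$, taking for $g(p)$ the minimum of that power over all $p_n'\ge p$.

For $p_n''$, choose successively indices $n_i$ with $t_{n_i}\ge\prod_{l<i}p''_{n_l}$. Choose $p''_{n_i}\in[p_{n_i},p_{n_i}+t_{n_i}]$ congruent to $1$ modulo this product, and leave the other terms unchanged. The selected terms are pairwise coprime, so (G) fails.

### Proofs for Section 4.3

If $2r>s$, two elements built from at least $k$ blocks share a prime in each of the first $k$ blocks. Their greatest common divisor is at least $2^k$. Only finitely many elements use fewer than $k$ blocks, so (G) holds with $M=2$.

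If $2r\le s$, choose coprime products $\alpha_i,\beta_i$ of $r$ primes from block $i$. Given $g$, set $k_0=0$ and
$$q_j=\beta_1\cdots\beta_{k_{j-1}}\,\alpha_{k_{j-1}+1}\cdots\alpha_{k_j}.$$
Take $k_j>k_{j-1}$ so large that the $q_j$ increase and $g(q_j)>\beta_1\cdots\beta_{k_{j-1}}$. For every $l>j$, the last product equals $\gcd(q_j,q_l)$. Hence (G) fails.

Finally, let $(r,s)=(2,3)$, and consider finitely many divisibility chains of divisors of elements of $S$. These numbers are squarefree, so each infinite chain involves infinitely many primes. Choose one prime from each infinite chain, all in different blocks. Arbitrarily large elements of $S$ avoid all the chosen primes, and their divisors in the chains are bounded.

## Appendix B. Proof of Proposition 1 and Theorems 1, 2 and 3

*Proof of Proposition 1.* Apply Lemma 2 with $N_n=C_{\ell_n}(x)$. ∎

*Proof of Theorem 1.* Theorem 3(b) shows that (a) implies (b), and (b) plainly implies (c). An estimator as in (c) is consistent for every simple model. If (G) failed, Theorem 2(a) would give a model in the class of (c) for which that estimator is inconsistent. ∎

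*Proof of Theorem 2.* Put $\delta_k=3^{-k}/6$. Take $\rho_k=3^{-k}$ for part (a), and $\rho_k=1$ for part (b).

*Construction.* We build independent pairs $(J_k,B_k)$ and random polynomials $V_k$, each a function of $(J_k,B_k)$, with $\int V_k=\rho_kB_k$. Write
$$W_k=V_1+\dots+V_k,\qquad Z_k=B_1+\dots+B_k\pmod2,$$
with $W_0=0$ and $Z_0=0$. For either choice of $(\rho_k)$, the number $\int W_k=\sum_{i\le k}\rho_iB_i$ determines $Z_k$. Thus $Z_k=f_k(W_k)$ for some function $f_k$.

Suppose that stages $1,\dots,k-1$ are complete. Let $\nu_{k-1}$ be the largest sample size selected so far, and let $\pi_{k-1}$ be the smallest probability of a value of $(V_1,\dots,V_{k-1})$, with $\nu_0=\pi_0=1$. Let $F$ be the union of the grids $G_{p_n}$ over the sample sizes selected so far. Choose an integer
$$a_k\ge2^{k+2}\nu_{k-1}/\pi_{k-1}.$$
Apply Lemma 4 with $W_{k-1}$, $f_{k-1}$, $F$, $k$, $\delta_k$, $\rho_k$ and $a_k$. Select the resulting sample sizes, and set $V_k=v_{J_k}+B_k\chi$.

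Since $\nu_k$ is nondecreasing and $\pi_k$ is nonincreasing,
$$\sum_{i\ge k}\mathbb P(B_i=1)\le2^{-k}\,\pi_{k-1}/\nu_{k-1}.\tag{10}$$
In particular, almost surely there are finitely many flips. When $B_k=0$ we have $J_k\ge1$, so $\|V_k\|_{C^k}\le\delta_k$. We can therefore define
$$X=\sum_kV_k,\qquad Y=\sum_kB_k\pmod2,$$
and the first series converges almost surely in every $C^r$. The response is a function of $\int X=\sum_k\rho_kB_k$. When $\rho_k=1$, it equals $\sin^2(\frac\pi2\int X)$.

*Inconsistency.* Fix a realization $x$ with finitely many flips, and let $k$ be larger than the index of each of them. Then
$$x=w+v_j+\text{later terms},$$
where $w$ is a value of $W_{k-1}$ and $v_j$, with $j\ge1$, comes from stage $k$. Moreover, $\eta(x)=f_{k-1}(w)$. Let $n=n_j\ge k$ be the corresponding sample size of stage $k$.

All terms from later stages vanish on $G_{p_n}$. On this grid, $x$ therefore agrees with $w+v_j$, and $X$ agrees with $W_k$. Couple a sample of size $n$ from $(X,Y)$ with one from $(W_k,Z_k)$ by truncating the series. By (10), the recorded data differ with probability at most
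$$n\sum_{i>k}\mathbb P(B_i=1)\le2^{-k}.$$
Lemma 4(ii) now gives
$$\mathbb P\big(|\hat\eta_n(x)-\eta(x)|\ge1-2/a_k\big)\ge1-1/a_k-2^{-k}.$$
Letting $k\to\infty$ proves (2), and with it part (b).

*Regularity when $\rho_k=3^{-k}$.* Condition R1 holds with variance zero.

Each $V_k$ takes finitely many values and satisfies $\|V_k\|_\infty\le4\cdot3^{-k}$. The trajectories thus have a common modulus of continuity $\phi$. Since $d_p$ is the $L^2$ distance between step approximations, $|d-d_p|\le2\phi(1/p)$ on pairs of trajectories. This proves R3.

For R2, take $x$ and $k$ as above, and let $3^{-k}/2\le r<3^{-k+1}/2$. If the flips of a trajectory $z$ first differ from those of $x$ at an index $i<k$, then
$$d(x,z)\ge\Big|\int(x-z)\Big|\ge3^{-i}-\sum_{l>i}3^{-l}=3^{-i}/2>r.$$
Hence a trajectory in $\mathcal B(x,r)$ with the opposite response has a flip at some index at least $k$. By (10), these trajectories have total mass at most $2^{-k}\pi_{k-1}$.

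On the other hand, consider the trajectories that share the first $k-1$ terms of $x$ and have no flip from index $k$ on. Their distance to $x$ is at most $2\sum_{i\ge k}\delta_i=3^{-k}/2\le r$. By independence and (10), their mass is at least $\pi_{k-1}/2$. Therefore
$$\frac1{\mu(\mathcal B(x,r))}\int_{\mathcal B(x,r)}|\eta-\eta(x)|\,d\mu\le2^{1-k},$$
which proves R2. ∎

*Proof of Theorem 3.* By the definition of a median,
$$|\tilde\eta_n(x)-\eta(x)|\le|\hat\eta_n^\omega(x)-\eta(x)|\quad\text{on a set of $\omega$ of measure at least }1/2.\tag{11}$$

For (a), fix $\omega$ as in Lemma 3. Every sequence of indices has a subsequence along which the convergence in that lemma holds $\mu$-almost everywhere. Along this subsequence, Lemma 2 gives $\mathbb E(\hat\eta_n^\omega(x)-\eta(x))^2\to0$ for almost every $x$. These errors are at most $4\kappa$, by Jensen's inequality conditionally on the sample curves. Their $\mu$-integrals therefore tend to zero along the whole sequence. By (11) and bounded convergence,
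$$\mathbb E(\tilde\eta_n(X)-\eta(X))^2\le2\int_0^1\mathbb E(\hat\eta_n^\omega(X)-\eta(X))^2\,d\omega\to0.$$

For (b) and (c), Lemmas 2 and 3 give $\hat\eta_n^\omega(x)\to\eta(x)$ almost surely, for almost every $(\omega,x)$. By Fubini, for almost every $x$ and almost every sample, this convergence holds for almost every $\omega$. It then holds in measure in $\omega$, and (11) gives $\tilde\eta_n(x)\to\eta(x)$. ∎
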